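# A note on relative openness of quotient maps with a linear rate

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask in which Banach spaces every quotient map, restricted to the closed unit ball, is relatively open with a linear rate at every point. We show that a separable Banach space has an equivalent norm with this property if and only if it is isomorphic to a Hilbert space or to a polyhedral space. In every other separable Banach space, the property fails for each infinite-dimensional closed bounded convex set. Without separability we prove a necessary condition. It implies that a space having this property and containing no copy of $c_0$ is isomorphic to a Hilbert space.

**Keywords** Relative openness · Linear rate · Robinson–Ursescu theorem · Quotient map · Polyhedral space · Hilbert space

**Mathematics Subject Classification (2020)** 49J53 · 46B03 · 46B20

The Robinson–Ursescu theorem says that a continuous linear surjection between Banach spaces, restricted to a closed convex set, is open with a linear rate at each point which is mapped to the interior of the image. This note deals with the remaining points.

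All Banach spaces are real. We write $B_X(x,r)$ for the closed ball in $X$ with center $x$ and radius $r$, and $\operatorname{dist}(x;A)$ for the distance from $x$ to a set $A$. A *convex body* is a closed bounded convex set with non-empty interior. Given a closed subspace $N$ of $X$, the quotient map onto $X/N$ is denoted by $Q_N$. Let $K\subset X$ be closed, bounded and convex, and let $x_0\in K$. Following Cibulka and Fabian [2], we call $Q_N|_K$ *relatively open at $x_0$ with a linear rate* if there are $c>0$ and $\varepsilon_0>0$ such that
$$Q_N\big(K\cap B_X(x_0,\varepsilon)\big)\supset Q_N(K)\cap B_{X/N}(Q_Nx_0,c\varepsilon)\quad\text{whenever}\quad \varepsilon\in(0,\varepsilon_0].$$
As $K$ is bounded, this holds if and only if there is $\mu>0$ such that
$$\operatorname{dist}\big(x_0;K\cap(x+N)\big)\le\mu\operatorname{dist}(x-x_0;N)\quad\text{for each}\quad x\in K. \tag{1}$$
In the terminology of [1], the inverse of $Q_N|_K$ is inner calm relative to its domain.

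Reif [12] characterized (local) uniform convexity by the relative openness of the quotient maps on the unit ball, required to hold equally for all $N$. His modulus of openness is not linear even in a Hilbert space, where it equals $\varepsilon^2/2$ [13]. For a fixed $N$, the linear rate follows from [2, Theorem 1] when $Q_N(K)$ is locally conic at $Q_Nx_0$, and [2, Example 2] shows that relative openness may fail otherwise. Walkup and Wets [14] proved that the finite-dimensional polytopes are exactly the compact convex sets in $\mathbb R^n$ which satisfy (1), for each $N$, with a constant independent of $x_0$.

These results lead to the following question: *In which Banach spaces is every quotient map relatively open on the unit ball with a linear rate, if the rate may depend on both the map and the point?* We have not found it in the literature.

Let us say that a non-empty closed bounded convex set $K$ has *property* (L) *in $X$* if for every closed subspace $N$ of $X$ and every $x_0\in K$ there is $\mu>0$ satisfying (1). This property is preserved by translations and dilations. It also passes to sections: if $V$ is a closed subspace of $X$ and $a\in K$, then $(K-a)\cap V$ has property (L) in $V$.

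A Banach space is *polyhedral* if the unit ball of each of its finite-dimensional subspaces is a polytope. It is *isomorphically polyhedral* if this holds for some equivalent norm. Our main result reads as follows.

**Theorem 1** *For an infinite-dimensional separable Banach space $X$, the following assertions are equivalent:*

(i) *$X$ has an equivalent norm whose closed unit ball has property* (L);

(ii) *some infinite-dimensional closed bounded convex subset of $X$ has property* (L) *in $X$;*

(iii) *$X$ is isomorphic to a Hilbert space or $X$ is isomorphically polyhedral.*

The first two examples describe the two sources of property (L). The third shows that (1) at a single exposed point says nothing about the space.

*Example 1* Let $K$ be the unit ball of a Hilbert space, and identify $Q_N$ with the orthogonal projection onto $N^\perp$. If $\|Q_Nx_0\|<1$, then (1) follows from the Robinson–Ursescu theorem. Otherwise $x_0\in N^\perp$. Since $Q_Nx\in K\cap(x+N)$ for each $x\in K$, we get (1) with $\mu=1$.

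*Example 2* Call a norm *locally finite* if, near each non-zero point, it is the maximum of finitely many functionals from the dual unit ball. The usual norm of $c_0$ is of this kind. We show that the unit ball $K$ of a locally finite norm has property (L).

Fix $x_0\in K$ and $N$. There are a continuous linear map $A:X\to\mathbb R^m$ and $b\in\mathbb R^m$ such that the set $P=\{x:Ax\le b\}$ contains $K$ and coincides with $K$ near $x_0$. Let $x\in K$ and $d=\operatorname{dist}(x-x_0;N)$. Pick $h\in x-x_0+N$ with $\|h\|\le2d$. The system
$$v\in A(N),\qquad A(x_0+h)+v\le b$$
has the solution $A(x-x_0-h)$, and $v=0$ violates it by at most $\|Ah\|$. By Hoffman's error bound [8], it has a solution of norm at most $\kappa\|Ah\|$, with $\kappa$ independent of $x$. Lift this solution to $N$ by a fixed linear right inverse of $A|_N:N\to A(N)$. We obtain a point of $P\cap(x+N)$ within distance $\mu d$ of $x_0$, with $\mu$ independent of $x$. For small $d$ this point lies in $K$. As $K$ is bounded, (1) follows.

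*Example 3* Let $Z$ be any Banach space, let $X=Z\oplus_1\mathbb R$, and let $K=\{(z,t):\|z\|^2\le t\le1\}$. Then (1) holds at $x_0=0$ for every $N$. Indeed, if $N\not\subset Z$, then $N$ meets the interior of $K$ and the Robinson–Ursescu theorem applies. If $N\subset Z$, replace $(z,t)\in K$ by $(z',t)$, where $z'\in z+N$ and $\|z'\|\le\min\{\|z\|,2\operatorname{dist}(z;N)\}$.

Theorem 1 will be deduced from the following statement.

**Theorem 2** *Let $X$ be a separable Banach space containing a convex body with property* (L). *Then every closed subspace of $X$ is complemented or isomorphically polyhedral.*

For a uniformly convex ball, (1) says that the lifting of minimal norm is pointwise Lipschitz. One can then follow the route from Lipschitz to linear projections which goes back to Lindenstrauss [10]. In general, a fiber of $Q_N|_K$ need not have any extreme point, and Example 2 shows that (L) does not force $N$ to be complemented. Most of our work consists in showing that polyhedrality is the only obstruction.

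A *boundary* of a norm is a subset of the dual unit ball containing, for each $x$, a functional $f$ with $f(x)=\|x\|$. A *slice* of a bounded set $K$ is a set
$$S(K,g,\alpha)=\{x\in K: g(x)>\sup\nolimits_Kg-\alpha\},\qquad g\in X^*,\ \alpha>0.$$
A point of $K$ is a *point of continuity* if every net in $K$ converging to it weakly converges in norm. Besides the theorems of Bishop–Phelps and Sobczyk (see [3]), we use the following results.

- **(A)** (Fonf [4]; see also [5, Sect. 6].) An infinite-dimensional isomorphically polyhedral space contains an isomorphic copy of $c_0$. A separable isomorphically polyhedral space has an equivalent norm with a countable boundary.
- **(B)** (Lin, Lin and Troyanski [9].) If an extreme point of a closed bounded convex subset of a Banach space is a point of continuity, then it lies in slices of arbitrarily small diameter.
- **(C)** (Godefroy and Kalton [7].) If a quotient map onto a separable Banach space has a Lipschitz right inverse, then it has a continuous linear right inverse.
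- **(D)** (Lindenstrauss and Tzafriri [11].) A Banach space in which all closed subspaces are complemented is isomorphic to a Hilbert space.

Our first lemma is known (compare [6, Corollary 13] and the references there). We recall the argument.

**Lemma 1** *For a separable Banach space $X$, the following are equivalent:*

(a) *$X$ is isomorphically polyhedral;*

(b) *some equivalent norm has a boundary which is a countable union of totally bounded sets;*

(c) *some equivalent norm is locally finite.*

*Proof* By (A), (a) implies (b). By compactness of finite-dimensional spheres, (c) implies (a). Suppose that $\bigcup_nP_n$ is a boundary of $\|\cdot\|$, with each $P_n$ non-empty and totally bounded. Put $\eta_n=1/(2n)$, choose a finite $\eta_n$-net $E_n$ in $P_n$, and define the equivalent norm
$$|x|=\sup_n\max_{f\in E_n}(1+3\eta_n)|f(x)|.$$
As $(1+3\eta_n)(1-\eta_n)>1$, we have $|x|>\|x\|$ for $x\ne0$. Since $\eta_n\to0$, only finitely many $n$ matter near such an $x$. □

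By (c), the class of separable isomorphically polyhedral spaces is stable under finite direct sums (take the maximum of the norms). It is also stable under closed subspaces and contains all finite-dimensional spaces.

The next lemma is the key step. It combines infinitely many local failures of (1) into a single subspace $N$.

**Lemma 2** *Let $K$ have property* (L) *in a Banach space $X$, let $0\in K$, and let $X_0$ be a closed subspace of finite codimension in $X$. Then there are a closed finite-codimensional subspace $X_1\subset X_0$, a finite-dimensional subspace $G\subset X_1$, and $\varepsilon>0$ such that*
$$B_{X_1}\big(0,\varepsilon\operatorname{dist}(x;G)\big)\subset\big((K-x)\cap X_1\big)+G+\mathbb Ry \tag{2}$$
*whenever $x\in K$, $y\in X_1$, and $\|x-y\|<\varepsilon\operatorname{dist}(x;G)$.*

*Proof* Suppose that no such triple exists. Put $\varepsilon_n=1/(10n)$. We will construct closed finite-codimensional subspaces $X_0=H_1\supset H_2\supset\cdots$, finite-dimensional subspaces $\{0\}=G_1\subset G_2\subset\cdots$ with $G_n\subset H_n$, points $x_n\in K$, and numbers $\delta_n>0$ such that
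$$\operatorname{dist}\big(0;K\cap(x_n+H_{n+1})\big)\ge\delta_n/2\quad\text{and}\quad\operatorname{dist}(x_n;G_{n+1})\le4\varepsilon_n\delta_n. \tag{3}$$

Assume that $H_n$ and $G_n$ are given. The conclusion fails for the triple $(H_n,G_n,\varepsilon_n)$. Hence there are $x_n\in K$ and $y_n\in H_n$ such that, with $\delta_n=\operatorname{dist}(x_n;G_n)$, we have $\|x_n-y_n\|<\varepsilon_n\delta_n$ and the set
$$C=\big((K-x_n)\cap H_n\big)+G_n+\mathbb Ry_n$$
does not contain $B_{H_n}(0,\varepsilon_n\delta_n)$. In particular, $\delta_n>0$.

The convex set $C$ is closed, being the sum of a closed bounded set and a finite-dimensional subspace. The separation theorem gives $q\in H_n^*$ with $\|q\|=1$ and $q\le\varepsilon_n\delta_n$ on $C$. Since $C$ contains $G_n+\mathbb Ry_n$, the functional $q$ vanishes on this subspace. Find $u\in X^*$ with $\|u\|=1$, $u|_{G_n}=0$, and $u(x_n)=\delta_n$. Put
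$$w=q+2\varepsilon_nu|_{H_n}\quad\text{and}\quad H_{n+1}=\ker w.$$
Then $G_n\subset H_{n+1}$.

If $h\in(K-x_n)\cap H_{n+1}$, then $2\varepsilon_nu(h)=-q(h)\ge-\varepsilon_n\delta_n$. Therefore
$$\|x_n+h\|\ge u(x_n+h)\ge\delta_n/2,$$
which is the first inequality in (3). Further, as $\varepsilon_n\le1/10$,
$$\operatorname{dist}(y_n;H_{n+1})=\frac{|w(y_n)|}{\|w\|}\le\frac{2\varepsilon_n(1+\varepsilon_n)\delta_n}{1-2\varepsilon_n}<3\varepsilon_n\delta_n.$$
So there is $z_n\in H_{n+1}$ with $\|x_n-z_n\|<4\varepsilon_n\delta_n$. Putting $G_{n+1}=G_n+\mathbb Rz_n$ completes the construction.

The closed subspace $N=\bigcap_nH_n$ contains every $G_n$. Apply (1) to this $N$, with $x_0=0$ and $x=x_n$. By (3), we get $\delta_n/2\le4\mu\varepsilon_n\delta_n$ for all $n$, which is impossible. □

Call a convex set *thick in $X$* if its affine hull is closed and of finite codimension in $X$, and the set has non-empty interior in this hull.

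**Lemma 3** *Let $F$ be a closed bounded convex subset of a Banach space $X$. If $F+G$ has non-empty interior for some finite-dimensional subspace $G$, then $F$ is thick in $X$.*

*Proof* After translating $F$, we may assume that $0$ is an interior point of $F+G$. After a further translation by a vector of $G$, we may also assume that $0$ lies in the relative interior of $F\cap G$.

Let $a\in F$. There are $t>0$ and $b\in F$ with $ta+b\in G$. Then $c=(ta+b)/(1+t)$ belongs to $F\cap G$, so $-sc\in F$ for some $s>0$. The segment joining $-sc$ to $b$ contains $-t'a$ for some $t'>0$. Thus $D=F\cap(-F)$ absorbs each point of $F$, and the linear span of $F$ is $V=\bigcup_nnD$.

As $D$ is closed and bounded, its Minkowski functional is a complete norm on $V$, stronger than the norm of $X$. Since $V+G=X$, there is a subspace $G'\subset G$ for which the addition map $V\times G'\to X$ is a continuous bijection. By the open mapping theorem it is an isomorphism. Hence $V$ is closed and of finite codimension, and $D$ is a neighborhood of $0$ in $V$. □

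**Lemma 4** *Let $K$ have property* (L) *in a Banach space $X$, let $a\in K$, and let $X_0$ be a closed subspace of finite codimension in $X$. If $F=K\cap(a+X_0)$ is not thick in $X$, then $F$ is finite-dimensional and each of its points is a point of continuity of $K$.*

*Proof* The assumption implies that $X$ is infinite-dimensional. Fix any $x_0\in F$ and translate so that $x_0=0$. Then $F=K\cap X_0$. Let $X_1$, $G$, and $\varepsilon$ be given by Lemma 2. We claim that
$$K\cap X_1\subset G. \tag{4}$$
Otherwise, pick $x\in(K\cap X_1)\setminus G$ and apply (2) with $y=x$. It shows that $F+G+\mathbb Rx$ contains a ball of $X_1$. Adding a finite-dimensional complement of $X_1$ and using Lemma 3, we find that $F$ is thick. This contradiction proves (4).

Suppose that $0$ is not a point of continuity of $K$. Then some net $(x_\alpha)$ in $K$ tends weakly to $0$ and satisfies $\inf_\alpha\|x_\alpha\|>0$. Let $P_G$ and $P_1$ be continuous projections onto $G$ and $X_1$, and put $y_\alpha=P_1x_\alpha$. As $P_G$ and $I-P_1$ have finite rank, both $P_Gx_\alpha$ and $x_\alpha-y_\alpha$ tend to $0$ in norm. Moreover,
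$$\|x_\alpha-P_Gx_\alpha\|\le\|I-P_G\|\operatorname{dist}(x_\alpha;G).$$
Hence there is $\delta>0$ such that, eventually,
$$\operatorname{dist}(x_\alpha;G)\ge\delta,\qquad\operatorname{dist}(y_\alpha;G)\ge\delta/2,\qquad\|x_\alpha-y_\alpha\|<\varepsilon\delta.$$

Fix $h\in B_{X_1}(0,\varepsilon\delta)$. By (2), we can write
$$h=k_\alpha-x_\alpha+g_\alpha+s_\alpha y_\alpha\quad\text{with}\quad k_\alpha\in K,\ g_\alpha\in G,\ s_\alpha\in\mathbb R.$$
The vectors $g_\alpha+s_\alpha y_\alpha$ are bounded and $\operatorname{dist}(y_\alpha;G)\ge\delta/2$. So $(s_\alpha)$ is bounded, and then so is $(g_\alpha)$. Along a subnet, $g_\alpha\to g\in G$, and then $k_\alpha\to h-g$ weakly. Since $K$ is weakly closed, $h-g\in K\cap X_1$, and (4) gives $h\in G$. Thus $G$ contains a ball of the infinite-dimensional space $X_1$, a contradiction.

Finally, suppose that $F$ contains an affinely independent sequence $(z_n)$. Choose $x_0=\sum_{n\ge1}2^{-n}z_n$ at the beginning of the proof. Then $x_0\pm2^{-n}(z_n-z_1)\in F$ for each $n\ge2$. Hence $F-x_0$ absorbs each point of the linear span of the vectors $z_n-z_1$. This span meets $X_1$ in an infinite-dimensional subspace, contrary to (4). □

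By an *exposed face* of $K$ we mean the set of maximizers on $K$ of a non-zero continuous linear functional, provided that this set is non-empty.

**Lemma 5** *Suppose that a separable Banach space $X$ contains a convex body $K$ all of whose exposed faces are thick in $X$. Then $X$ is isomorphically polyhedral.*

*Proof* We may assume that $0\in\operatorname{int}K$. Let $\Pi$ be the set of all $p\in X^*$ whose supremum on $K$ equals $1$ and is attained. Then $\Pi$ is bounded, and $\Pi\cup(-\Pi)$ is a boundary of the equivalent norm with unit ball $K\cap(-K)$. Fix a countable dense subset $\Delta$ of $X$.

Let $p\in\Pi$ and $F=\{x\in K:p(x)=1\}$. As $F$ is thick, there are a finite set $E_0\subset X$ and a rational $r>0$ such that $F+\operatorname{co}E_0\supset B_X(0,2r)$. Replace each point of $E_0$ by a point of $\Delta$ within distance $r$ of it. The resulting finite set $E\subset\Delta$ satisfies
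$$r\|v\|\le\sup_Fv+\max_{e\in E}|v(e)|\quad\text{for each}\quad v\in X^*.$$
If $p'\in\Pi$, then $p'-p\le0$ on $F$. Therefore
$$r\|p'-p\|\le\max_{e\in E}|p'(e)-p(e)|\quad\text{for each}\quad p'\in\Pi. \tag{5}$$

For fixed $r$ and $E$, the set of all $p\in\Pi$ satisfying (5) is totally bounded, because the restrictions $p|_E$ form a bounded subset of $\mathbb R^E$. There are only countably many pairs $(r,E)$, so Lemma 1 applies. □

**Lemma 6** *Let $X$ be a separable Banach space which is not isomorphically polyhedral, let $K\subset X$ be a convex body with property* (L), *and let $\varepsilon>0$. Then the functionals which determine a slice of $K$ of diameter less than $\varepsilon$ are dense in $X^*$.*

*Proof* By the Bishop–Phelps theorem, it suffices to approximate a non-zero $p\in X^*$ attaining its maximum on $K$. Let $F$ be the corresponding exposed face. We claim that $F$ contains a non-empty closed finite-dimensional face $F'$ of $K$ which consists of points of continuity of $K$.

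If $F$ is not thick, Lemma 4 with $X_0=\ker p$ allows us to take $F'=F$. Suppose that $F$ is thick, and let $a+V$ be its affine hull. Since $p$ is constant on $a+V$, we have $F=K\cap(a+V)$. The space $V$ has finite codimension in $X$, so it is not isomorphically polyhedral. Apply Lemma 5 to the convex body $F-a$ in $V$. We get $q\in V^*$ exposing a face $F'-a$ of $F-a$ which is not thick in $V$, and hence not thick in $X$. For any $a'\in F'$ we have $F'=K\cap(a'+\ker q)$. Now Lemma 4 proves the claim.

Let $x_0$ be an extreme point of the compact convex set $F'$. It is an extreme point of $K$, too. By (B), there are $f\in X^*$ and $\alpha>0$ such that the set
$$W=\{x\in K:f(x)>f(x_0)-\alpha\}$$
has diameter less than $\varepsilon$. Let $t>0$ and $x\in S(K,p+tf,t\alpha)$. Then
$$tf(x)>tf(x_0)-t\alpha+p(x_0)-p(x)\ge tf(x_0)-t\alpha.$$
So this slice is contained in $W$. It remains to let $t\downarrow0$. □

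*Proof of Theorem 2* Let $K$ be a convex body with property (L). We may assume that $B_X(0,1)\subset K\subset B_X(0,R)$. Let $N\ne X$ be a closed subspace which is not isomorphically polyhedral. Put $Y=X/N$, $Q=Q_N$, and $U=\{y\in Y:\|y\|<1/2\}$. For $y\in U$, put $K_y=K\cap Q^{-1}(y)$. Each $K_y$ is a translate of a convex body in $N$ which has property (L) in $N$.

First, we claim that
$$\operatorname{dist}(x;K_{y'})\le8R\|y'-y\|\quad\text{whenever}\quad y,y'\in U\ \text{ and }\ x\in K_y. \tag{6}$$
Let $t=\|y'-y\|>0$. The point $y''=y'+(y'-y)/(4t)$ has norm less than $1$, so $y''=Qx''$ for some $x''\in K$. With $\lambda=4t/(1+4t)$, the point $(1-\lambda)x+\lambda x''$ lies in $K_{y'}$. Its distance from $x$ is at most $2R\lambda\le8Rt$, and (6) follows.

For $n\in\mathbb N$, let $\Omega_n$ be the set of all $(g,y)\in X^*\times U$ such that $S(K_y,g,\alpha)$ has diameter less than $1/n$ for some $\alpha>0$. This set is open. Indeed, let $\theta>0$ and let $(g',y')$ be close enough to $(g,y)$. By (6), each $x'\in K_{y'}$ is within distance $\theta$ of some $x\in K_y$ with $|g'(x')-g(x)|<\alpha/4$, and conversely. Consequently,
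$$S(K_{y'},g',\alpha/2)\subset S(K_y,g,\alpha)+B_X(0,\theta).$$

By Lemma 6, applied in $N$, and the Hahn–Banach theorem, the set $\{g:(g,y)\in\Omega_n\}$ is dense in $X^*$ for each $y\in U$. Choose a dense sequence $(y_i)$ in $U$. Baire's theorem provides $g\in X^*$ with $(g,y_i)\in\Omega_n$ for all $i$ and $n$. Then
$$D=\{y\in U:(g,y)\in\Omega_n\text{ for each }n\in\mathbb N\}$$
is a dense $G_\delta$ subset of $U$. For $y\in D$, completeness shows that $g$ attains its maximum on $K_y$ at exactly one point, say $s(y)$. By (6),
$$|g(s(y'))-g(s(y))|\le8R\|g\|\,\|y'-y\|\quad\text{whenever}\quad y,y'\in D. \tag{7}$$

Now we use property (L) for the subspace $M=N\cap\ker g$. As $K_y$ is not a singleton, $g$ does not vanish on $N$. Thus $x\mapsto(Qx,g(x))$ maps $X$ onto $Y\times\mathbb R$ and has kernel $M$. So there is $\kappa>0$ such that
$$\operatorname{dist}(x;M)\le\kappa\big(\|Qx\|+|g(x)|\big)\quad\text{for each}\quad x\in X. \tag{8}$$
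The uniqueness of the maximizer means that $K\cap(s(y')+M)=\{s(y')\}$ for each $y'\in D$. Fix $y\in D$, and apply (1) to $M$ at $x_0=s(y)$. In view of (7) and (8), there is $L_y>0$ such that
$$\|s(y')-s(y)\|\le L_y\|y'-y\|\quad\text{for each}\quad y'\in D.$$

The sets $D_n=\{y\in D:L_y\le n\}$ cover $D$, which is of the second category in $Y$. Hence the closure of some $D_n$ contains a ball $B_Y(y_0,r)$ with $r>0$. The mapping $s|_{D_n}$ is Lipschitz, so it extends to a Lipschitz right inverse $\bar s$ of $Q$ on this closure. Define $\sigma(0)=0$ and
$$\sigma(y)=\frac{\|y\|}{r}\left(\bar s\Big(y_0+\frac{ry}{\|y\|}\Big)-\bar s(y_0)\right)\quad\text{for}\quad y\in Y\setminus\{0\}.$$
This is the positively homogeneous extension of a bounded Lipschitz mapping on a sphere, so it is Lipschitz on $Y$. Moreover, $Q\sigma(y)=y$ for each $y\in Y$. By (C), $Q$ has a continuous linear right inverse. Therefore $N$ is complemented. □

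*Proof of Theorem 1* Clearly, (i) implies (ii). Examples 1 and 2, together with Lemma 1, show that (iii) implies (i).

Let $K$ be a set as in (ii). By Lemma 4 with $X_0=X$, it is thick. Hence a translate of $K$ is a convex body with property (L) in a closed subspace of finite codimension. Adding a finite-dimensional summand does not affect (iii), so we may assume that $K$ is a convex body in $X$.

Suppose that $X$ contains no copy of $c_0$. By (A), no infinite-dimensional closed subspace of $X$ is isomorphically polyhedral. Theorem 2 then shows that all closed subspaces are complemented. By (D), $X$ is isomorphic to a Hilbert space.

Suppose that $X$ contains a subspace $Z$ isomorphic to $c_0$. By Sobczyk's theorem, $X=Z\oplus V$ for some closed subspace $V$. By (D), there is a closed subspace $Z_0\subset Z$ which is not complemented in $Z$. Then $Z_0\oplus V$ is not complemented in $X$, and so it is isomorphically polyhedral by Theorem 2. Hence $V$ is isomorphically polyhedral, and so is $X=Z\oplus V$. □

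The necessity part of Theorem 1 has the following form in arbitrary spaces.

**Corollary 1** *Let $X$ be a Banach space containing an infinite-dimensional closed bounded convex set $K$ with property* (L) *in $X$. Then $X$ is isomorphic to a Hilbert space, or each separable closed subspace of $X$ is isomorphically polyhedral. In particular, if some infinite-dimensional closed subspace of $X$ contains no copy of $c_0$, then $X$ is isomorphic to a Hilbert space.*

*Proof* Suppose that $X$ is not isomorphic to a Hilbert space. It is well known that then some separable closed subspace $V_0$ is not isomorphic to a Hilbert space either. Let $V$ be any separable closed subspace of $X$. Choose a separable closed subspace $W$ containing $V$, $V_0$, and an affinely independent sequence from $K$. The set $K\cap W$ is infinite-dimensional and has property (L) in $W$. By Theorem 1, $W$ is isomorphically polyhedral, and hence so is $V$. The last assertion follows from (A). □

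Thus no infinite-dimensional closed bounded convex set has property (L) in $\ell_p$ or $L_p[0,1]$ for $1\le p\le\infty$, $p\ne2$, or in $C[0,1]$. The same is true in $\ell_2\oplus c_0$, although the unit balls of both summands have the property. In a uniformly convex space, every quotient map is relatively open on the unit ball by Reif's theorem. Unless the space is isomorphic to a Hilbert space, Corollary 1 shows that one of these maps fails to have a linear rate at some point.

The Hilbert alternative disappears if one asks for relative openness with a linear rate *around* each point of the unit ball, that is, for the restrictive metric regularity discussed in [2]. The constant in (1) is then locally independent of $x_0$, so compactness and [14] show that the space is polyhedral. Conversely, the constant in Example 2 can be chosen locally independent of $x_0$. We do not know which non-separable spaces admit an equivalent norm with property (L), beyond the necessary condition in Corollary 1 and the sufficient conditions in Examples 1 and 2.

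## References

1. Benko, M.: On inner calmness\*, generalized calculus, and derivatives of the normal cone mapping. arXiv:1910.13309
2. Cibulka, R., Fabian, M.: A note on Robinson–Ursescu and Lyusternik–Graves theorem. Math. Program., Ser. B **139**, 89–101 (2013)
3. Fabian, M., Habala, P., Hájek, P., Montesinos, V., Zizler, V.: Banach Space Theory: The Basis for Linear and Nonlinear Analysis. Springer, New York (2011)
4. Fonf, V.P.: Polyhedral Banach spaces. Math. Notes **30**, 809–813 (1981)
5. Fonf, V.P., Lindenstrauss, J., Phelps, R.R.: Infinite dimensional convexity. In: Handbook of the Geometry of Banach Spaces, vol. I, pp. 599–670. North-Holland, Amsterdam (2001)
6. Fonf, V.P., Pallarés, A.J., Smith, R.J., Troyanski, S.: Polyhedrality in pieces. J. Funct. Anal. **266**, 247–264 (2014)
7. Godefroy, G., Kalton, N.J.: Lipschitz-free Banach spaces. Studia Math. **159**, 121–141 (2003)
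8. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards **49**, 263–265 (1952)
9. Lin, B.-L., Lin, P.-K., Troyanski, S.L.: Characterizations of denting points. Proc. Am. Math. Soc. **102**, 526–528 (1988)
10. Lindenstrauss, J.: On nonlinear projections in Banach spaces. Michigan Math. J. **11**, 263–287 (1964)
11. Lindenstrauss, J., Tzafriri, L.: On the complemented subspaces problem. Israel J. Math. **9**, 263–269 (1971)
12. Reif, J.: A characterization of (locally) uniformly convex spaces in terms of relative openness of quotient maps on the unit ball. J. Funct. Anal. **177**, 1–15 (2000)
13. Reif, J.: On moduli of convexity in Banach spaces. J. Inequal. Appl. **2005**, 423–433 (2005)
14. Walkup, D.W., Wets, R.J.-B.: A Lipschitzian characterization of convex polyhedra. Proc. Am. Math. Soc. **23**, 167–173 (1969)
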